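\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}

\title{Near-Optimal Risk-Sensitive Control of Queueing Networks at Every Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study risk-averse control of a slotted multi-hop network with unreliable links and buffers of size $B$. Transmissions cost power, deliveries earn rewards, and losses are penalized. There are finitely many actions and channel states, the law of each action's outcome is known, and packets can always be withheld. The channel state is either an arbitrary sequence, or a Markov chain that reacts to the controller and is irreducible under every stationary rule.

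We show that backpressure with exponential link weights, which uses no traffic statistics, is optimal up to a cost per slot that is exponentially small in $B$. For Markov or light-tailed i.i.d.\ inputs this holds relative to unlimited buffers and at every load, with no slackness or non-degeneracy condition. For inputs chosen by an adaptive attacker it holds relative to a controller that knows the input in advance and has buffers smaller by a constant factor. The constants are not explicit. Examples show that the gap can be of order $1/B$ under the risk-neutral criterion, with a continuum of power levels, or without irreducibility.
\end{abstract}

\section{Introduction}
This paper concerns the risk-sensitive control of a wireless network with many queues. If $S_T$ is the cost accumulated over $T$ slots and $\gamma>0$ is the risk parameter, the operator wishes to minimize
\begin{align}\label{eq:crit}
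\frac1\gamma\log\E\, e^{\gamma S_T}.
\end{align}
Singh, Guo and Modiano~\cite{sgm} proposed this criterion as a protection against denial-of-service attacks, and studied threshold policies for one client. They noted the lack of a design theory for queueing networks, and left multiple clients and multiple power levels for future work.

Dynamic programming does not supply such a theory. With $d$ queues it has $(B+1)^d$ states, and it needs traffic statistics, which are not available during an attack. For the mean cost, backpressure~\cite{te,neelybook} avoids both difficulties. The mean cost has a limitation of its own, however. At a \emph{critical load}, the cost of even the best policy approaches its large-buffer limit only at rate $1/B$. The known exponential rates for networks rely on conditions that exclude such loads.

We show that a risk-averse controller can keep the advantages of backpressure, and that it meets no critical load. Give queue $i$ a price $\theta_i$ that rises linearly with its length, from minus the delivery reward when it is empty to the loss penalty when it is full. With independent links and an exogenous channel, a link from $i$ to $j$ with power cost $C$ and success probability $p$ gets the weight
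\begin{align}\label{eq:link}
C+\frac1\gamma\log\left(1-p+p\,e^{-\gamma(\theta_i-\theta_j)}\right),
\end{align}
and the policy picks the feasible schedule of least total weight. For the finite networks of Section~\ref{sec:model}, under Assumption~\ref{as:idle} on withholding packets, we prove two results.
\begin{itemize}
\item \emph{Arbitrary inputs} (Theorem~\ref{th:main}). An attacker who watches the network chooses the arrivals and, if they are exogenous, the channel states. The policy then has risk-sensitive regret $O(B+Te^{-\alpha B})$ against the best controller that knows the realized input in advance and has buffers of size $\delta B$. The constants $\alpha,\delta>0$ depend only on the network and on $\gamma$.
\item \emph{Stationary inputs} (Theorem~\ref{th:erg}). For Markov inputs, and i.i.d.\ inputs with a finite exponential moment, the optimal cost per slot with unlimited buffers is the maximum of an explicit function of the prices. The policy is within $O(e^{-\alpha B})$ of it. For i.i.d.\ inputs the bound is uniform over all loads.
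\end{itemize}

The reason that risk aversion helps is as follows. Taking the maximum of finitely many random walks raises~\eqref{eq:crit} by at most a constant, whereas it can raise the mean by order $\sqrt T$. The main step of the proof is therefore to replace the continuum of prices by a finite set \emph{with no approximation error}, although the surfaces on which actions tie are curved.

Section~\ref{sec:pw} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:struc} analyzes the policy for arbitrary inputs. Section~\ref{sec:cost} computes the optimal cost for stationary inputs. Section~\ref{sec:limits} examines the hypotheses, and Section~\ref{sec:conc} concludes.

\section{Past Works}\label{sec:pw}
Risk-sensitive Markov decision processes go back to~\cite{hm}. For several queues, the criterion has mostly been studied through scaling limits. The works~\cite{ads,ags} obtain differential games at the large deviation scale, \cite{ac} treats finite buffers at the moderate deviation scale, and~\cite{ap} treats an ergodic many-server problem. These results identify the leading order of the cost for given input statistics.

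For the mean cost, drift-plus-penalty control has a gap of order $1/B$~\cite{neelybook}, and~\cite{bg} gives a square-root law between power and delay for one link. Exponential bounds are obtained in~\cite{hn,sn} when the Lagrange multiplier is unique and the dual function falls off linearly around it. We need no such condition.

For arbitrary inputs, \cite{univ} compares drift-plus-penalty control with lookahead policies, with an error per slot inversely proportional to the queue scale, and~\cite{abbs} compares online routing with an offline schedule that has smaller buffers. The works~\cite{ajs,stg} study max-weight control at critical loads, and~\cite{adler} bounds the error of a greedy rule on polytopes. In all of these the weight of an action is linear in the state, and the criterion is not risk-sensitive.

Our proof borrows three ideas. Sums of exponentials of affine functions are used for queueing networks in~\cite{dsw}. Comparison with a sequence of experts that pays for each switch comes from~\cite{hw}. Lemma~\ref{lem:sites} is close in spirit to the protection of sharp features by weighted points in mesh generation~\cite{cdr}.

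\section{Network Scheduling Problem}\label{sec:model}
\emph{Queues and Actions.} There are $d$ queues, each with room for $B$ packets. In slot $t=0,1,\ldots$ the controller sees the queue lengths $Q(t)$ and a channel state $\omega(t)$ in a finite set $\Omega$. It picks an action $u(t)$ from a finite set $U(\omega(t))$, and we take these sets to be disjoint. Action $u$ needs $m_i(u)\ge0$ packets in queue $i$, and is \emph{feasible} if $m(u)\le Q(t)$.

The action has a random \emph{outcome}: a cost $c(t)$ and a displacement $\xi(t)\in\mathbb Z^d$ with $\xi(t)\ge-m(u)$. Given the past, the outcome has a known, finitely supported law that depends only on $u$. We write $\E_u$ for its expectation. Next, $A(t)\in\mathbb Z_+^d$ packets arrive and $\ell(t)$ packets are lost, where
\begin{align*}
\ell_i(t)&=\big(Q_i(t)+\xi_i(t)+A_i(t)-B\big)^+,\\
Q(t+1)&=Q(t)+\xi(t)+A(t)-\ell(t).
\end{align*}
A loss at queue $i$ costs $L_i\ge0$, and
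\begin{align*}
S_T=\sum_{t=0}^{T-1}\big(c(t)+L\cdot\ell(t)\big).
\end{align*}

\emph{Channel Models.} We treat two cases together.
\begin{itemize}
\item[(E)] The channel is exogenous. The \emph{input} is the sequence $\mathbf e=(\omega(t),A(t))_{t<T}$.
\item[(M)] The next channel state $\omega'=\omega(t+1)$ is part of the outcome. Under every \emph{rule}, meaning a choice of one action per channel state, the chain on $\Omega$ is irreducible. The input is $\mathbf e=(A(t))_{t<T}$.
\end{itemize}
Model (M) can describe a jammer whose behavior depends on our transmissions. In both models the input may be chosen by an \emph{attacker}, who picks each entry knowing everything that has happened so far. No bound on $A(t)$ is imposed.

\emph{Benchmark.} For a fixed sequence $\mathbf e$, let $J_b(\mathbf e)$ be the infimum of~\eqref{eq:crit} over all initial states and all policies in the network with buffers $b$ and input $\mathbf e$. Such a policy knows $\mathbf e$ in advance, but not the outcomes of its future actions.

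\emph{Prices and Weights.} Fix numbers $R_i\ge0$ with $W_i=L_i+R_i>0$. In applications $R_i$ is the reward for delivering a packet of queue $i$. Put
\begin{align*}
\PP=\prod_{i=1}^d[-R_i,L_i],\qquad W=\sum_{i=1}^dW_i .
\end{align*}
The \emph{weight} of $u\in U(\omega)$ at the price $\theta\in\PP$ is
\begin{align*}
\lambda_u(\theta)=\frac1\gamma\log\E_u\,e^{\gamma(c+\theta\cdot\xi+v(\theta,\omega'))}-v(\theta,\omega).
\end{align*}
Here $v\equiv0$ in model (E), and in model (M) the function $v$ is given by Lemma~\ref{lem:bell} below. Let $\bar v=\max|v|$, and define the least weight and the \emph{slack} of $u$ by
\begin{align*}
g_\omega(\theta)=\min_{u\in U(\omega)}\lambda_u(\theta),\qquad
\sigma_u(\theta)=\lambda_u(\theta)-g_\omega(\theta).
\end{align*}

\begin{lemma}\label{lem:bell}
In model (M) there is a function $v$, continuous in $\theta$, for which $g_\omega(\theta)$ does not depend on $\omega$.
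\end{lemma}
\begin{proof}
For a rule $\pi$, let $\mathbf M_\pi(\theta)$ be the irreducible matrix with entries $\E_{\pi(\omega)}[e^{\gamma(c+\theta\cdot\xi)};\,\omega'=z]$, for $\omega,z\in\Omega$. Let $\pi$ have the smallest Perron root $r$, and let $f>0$ be its right eigenvector, normalized to $1$ at a fixed state.

If changing one action lowered a coordinate of $\mathbf M_\pi f$, then multiplying by the left Perron vector of the new matrix would show that its root is below $r$. Hence $\min_{\pi'}\mathbf M_{\pi'}f=rf$ coordinatewise. With $v=\gamma^{-1}\log f$ this says that $g_\omega=\gamma^{-1}\log r$ for every $\omega$.

If $\pi'$ also has root $r$, the same multiplication turns $\mathbf M_{\pi'}f\ge rf$ into an equality. So $f$ does not depend on the choice of $\pi$. It is continuous on each of the closed sets where a given rule has the smallest root. These finitely many sets cover $\PP$, so $f$ is continuous.
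\end{proof}

In both models, therefore,
\begin{align*}
h_t(\theta)=\theta\cdot A(t)+g_{\omega(t)}(\theta)
\end{align*}
is determined by the input.

\begin{assumption}\label{as:idle}
For all $\omega$ and $\theta\in\PP$, some $u\in U(\omega)$ with $\sigma_u(\theta)=0$ has $m_i(u)=0$ for every $i$ with $\theta_i=-R_i$.
\end{assumption}

\emph{Examples.} Consider a multi-hop network with one queue for each node and flow, arbitrary interference constraints, and finitely many power levels. Let $R_i$ be the delivery reward of the flow of queue $i$. Suppose that any packet can be replaced by padding, which the receiver discards, without affecting anything else in the slot. Moving a packet from $i$ to $j$ adds $\theta_j-\theta_i$ to $c+\theta\cdot\xi$, and delivering it adds $-R_i-\theta_i$. Both amounts are nonnegative when $\theta_i=-R_i$, so Assumption~\ref{as:idle} holds. In model (E) with independent links, $\lambda_u$ is a sum of the terms~\eqref{eq:link}, with $\theta_j=-R_i$ for a link into the destination.

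The discrete-time model of~\cite{sgm} is the case $d=|\Omega|=1$ and $A\equiv0$. Idling gives $(c,\xi)=(0,1)$. Transmitting gives $(C-R,-1)$ with probability $p$, and $(C,1)$ otherwise. Idling has the smaller weight at $\theta=-R$, so Assumption~\ref{as:idle} holds here too.

\section{Structure of a Near-Optimal Policy}\label{sec:struc}
\begin{definition}\label{def:bp}
Let $\theta_i(Q)=-R_i+W_iQ_i/B$. \emph{Risk-sensitive backpressure} chooses in slot $t$ a feasible action that minimizes $\lambda_u(\theta(Q(t)))$. Ties are broken arbitrarily.
\end{definition}

In the model of~\cite{sgm} this is a threshold rule: a nonempty queue transmits when $e^{\gamma C}(1-p+pe^{-\gamma(R+2\theta(Q))})<1$.

We first show that every sequence of prices bounds the benchmark from below.

\begin{lemma}\label{lem:lower}
Fix an input $\mathbf e$ and prices $\theta(0),\ldots,\theta(T-1)\in\PP$ that change $n$ times. Then
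\begin{align*}
J_b(\mathbf e)\ge{}&\sum_{t=0}^{T-1}h_t(\theta(t))-b\sum_{t=1}^{T-1}\|\theta(t)-\theta(t-1)\|_1\\
&-bW-2(n+1)\bar v .
\end{align*}
\end{lemma}
\begin{proof}
Take any policy with buffers $b$. Put $y(t)=v(\theta(t),\omega(t+1))-v(\theta(t),\omega(t))$ and
\begin{align*}
G(t)=c(t)+\theta(t)\cdot\xi(t)+y(t)-g_{\omega(t)}(\theta(t)).
\end{align*}
Given the past and the action, $e^{\gamma G(t)}$ has mean $e^{\gamma\sigma_{u(t)}(\theta(t))}\ge1$. Hence $\E e^{\gamma\sum_tG(t)}\ge1$. Since $L\cdot\ell(t)\ge\theta(t)\cdot\ell(t)$, the queue dynamics give
\begin{align}
S_T\ge{}&\sum_tG(t)+\sum_th_t(\theta(t))-\sum_ty(t)\notag\\
&-\sum_t\theta(t)\cdot\big(Q(t+1)-Q(t)\big).\label{eq:low}
\end{align}
The sum of the $y(t)$ telescopes on each interval of constant price, so it is at most $2(n+1)\bar v$. By summation by parts and $0\le Q_i\le b$, the last sum is at most $bW+b\sum_t\|\theta(t)-\theta(t-1)\|_1$. The sum of the $h_t$ is deterministic, and the claim follows.
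\end{proof}

The next lemma supplies the finite set of prices. It assigns to every price $\theta$ a few \emph{sites}, at which every constraint that is nearly tight at $\theta$ is exactly tight.

\begin{lemma}\label{lem:sites}
Let $\sigma_1,\ldots,\sigma_n$ be continuous nonnegative functions on $\PP$, and let $\|\cdot\|$ be a norm. There are points $s_1,\ldots,s_N\in\PP$, not necessarily distinct, numbers $w_1,\ldots,w_N$, and $\varepsilon,\eta>0$ with the following property. Put
\begin{align*}
\Delta_j(\theta)=\|\theta-s_j\|^2-w_j,
\end{align*}
and call $j$ \emph{leading at} $\theta$ if $\Delta_j(\theta)\le\min_k\Delta_k(\theta)+\eta$. If $j$ is leading at $\theta\in\PP$ and $\sigma_a(\theta)\le\varepsilon$, then $\sigma_a(s_j)=0$.
\end{lemma}
\begin{proof}
For $I\subseteq\{1,\ldots,n\}$, let $\PP_I$ be the compact set on which $\sigma_a=0$ for all $a\in I$. Thus $\PP_\emptyset=\PP$. For every $r>0$ there is $r'\in(0,r/2]$ such that, for all $I$ and $a$:
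\begin{itemize}
\item[($*$)] if $\theta\in\PP$ is within $3r'$ of a point of $\PP_I$ and $\sigma_a(\theta)\le r'$, then $\theta$ is within $r$ of a point of $\PP_{I\cup\{a\}}$.
\end{itemize}
Otherwise there are counterexamples with $r'\to0$, with fixed $I$ and $a$, and with $\theta$ convergent. Their limit lies in $\PP_{I\cup\{a\}}$, which is a contradiction.

Set $r_n=1$ and $r_k=(r_{k+1})'$ for $k=n-1,\ldots,0$. For each nonempty $\PP_I$, choose a finite subset that comes within $r_{|I|}$ of all its points. These are the sites with label $I$, and each gets $w_j=9r_{|I|}^2$. Let $\varepsilon=r_0$ and $\eta=r_0^2$.

Suppose that $j$ is leading at $\theta$ and has label $I$, and let $k=|I|$. Some site with label $\emptyset$ has $\Delta(\theta)\le-8r_0^2$. So $\Delta_j(\theta)<0$, which means that $\|\theta-s_j\|<3r_k$.

Now let $\sigma_a(\theta)\le\varepsilon$, and suppose that $a\notin I$. Then $k<n$, and by ($*$) some site $l$ with label $I\cup\{a\}$ is within $2r_{k+1}$ of $\theta$. Therefore
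\begin{align*}
\Delta_l(\theta)\le-5r_{k+1}^2\le-20r_k^2<-9r_k^2-r_0^2\le\Delta_j(\theta)-\eta .
\end{align*}
This is impossible because $j$ is leading. Hence $a\in I$ and $\sigma_a(s_j)=0$.
\end{proof}

We apply Lemma~\ref{lem:sites} to the slacks $\sigma_u$ of all actions together with the $d$ functions $L_i-\theta_i$, using the norm $\|z\|^2=\sum_iz_i^2/(2W_i)$. The sites and the numbers $\varepsilon,\eta$ are fixed from now on. They do not depend on $B$, $T$ or the input. Put
\begin{align*}
\kappa=\eta B/2,\qquad\alpha=\gamma\eta/2,
\end{align*}
and define
\begin{align*}
D(\mathbf e)=\max_{j(0),\ldots,j(T-1)}\Big[\sum_{t=0}^{T-1}h_t(s_{j(t)})-\kappa\,n(j)\Big],
\end{align*}
where $n(j)$ counts the changes in the sequence $j(\cdot)$.

\begin{lemma}\label{lem:upper}
There is a constant $K_1$, depending only on the network and $\gamma$, with the following property. If a policy chooses feasible actions with
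\begin{align}\label{eq:approx}
\sigma_{u(t)}\big(\theta(Q(t))\big)\le\varepsilon\quad\text{for all }t,
\end{align}
then for every $B\ge1$, $T$, initial state and attacker,
\begin{align*}
\frac1\gamma\log\E\,e^{\gamma(S_T-D(\mathbf e))}\le K_1\big(B+Te^{-\alpha B}\big).
\end{align*}
\end{lemma}
\begin{proof}
\emph{The potential.} Let $Z_j(0)=0$ and
\begin{align*}
Z_j(t+1)=\max_k\big[Z_k(t)+h_t(s_k)-\kappa\mathbf 1\{k\ne j\}\big].
\end{align*}
Then $\max_jZ_j(T)=D(\mathbf e)$, and
\begin{align}\label{eq:Z}
Z_j(t+1)\ge Z_j(t)+h_t(s_j),\quad|Z_j(t)-Z_k(t)|\le\kappa .
\end{align}
Let $\varphi(Q)=\sum_i\big(W_iQ_i^2/(2B)-R_iQ_i\big)$. Expanding the square gives
\begin{align}\label{eq:affine}
\varphi(Q)-B\Delta_j(\theta(Q))=s_j\cdot Q-B\big(\|s_j+R\|^2-w_j\big),
\end{align}
which is affine in $Q$ with slope $s_j$. Define
\begin{align*}
X_j(t)={}&S_t+\varphi(Q(t))-B\Delta_j(\theta(Q(t)))\\
&+v(s_j,\omega(t))-Z_j(t),
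\end{align*}
and $V(t)=\sum_je^{\gamma X_j(t)}$.

Call $j$ leading at time $t$ if it is leading at $\theta(Q(t))$. Let $j^*$ minimize $\Delta_j(\theta(Q(t)))$. If $j$ is not leading, then~\eqref{eq:Z} gives $X_j(t)\le X_{j^*}(t)-\eta B+\kappa+2\bar v$. Hence
\begin{align}\label{eq:tail}
\sum_{j\text{ not leading}}e^{\gamma X_j(t)}\le\beta e^{\gamma X_{j^*}(t)},\quad\beta=Ne^{2\gamma\bar v-\alpha B}.
\end{align}

\emph{The transmission.} Put
\begin{align*}
\tilde X_j(t)={}&X_j(t)+c(t)+s_j\cdot\xi(t)-g_{\omega(t)}(s_j)\\
&+v(s_j,\omega(t+1))-v(s_j,\omega(t)).
\end{align*}
Let $\mathcal F_t$ be the history up to and including the choice of $u(t)$. By the definition of the weights,
\begin{align*}
\E\big[e^{\gamma\tilde X_j(t)}\mid\mathcal F_t\big]=e^{\gamma X_j(t)}e^{\gamma\sigma_{u(t)}(s_j)}.
\end{align*}
By~\eqref{eq:approx} and Lemma~\ref{lem:sites}, the last factor equals $1$ for every leading $j$. For the other sites it is at most $\Gamma=\max_{u,j}e^{\gamma\sigma_u(s_j)}$. So~\eqref{eq:tail} gives
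\begin{align}\label{eq:step1}
\E\Big[\sum_je^{\gamma\tilde X_j(t)}\Bigm|\mathcal F_t\Big]\le(1+\Gamma\beta)V(t).
\end{align}

\emph{Arrivals and losses.} By~\eqref{eq:Z} and~\eqref{eq:affine}, whatever the value of $A(t)$,
\begin{align*}
X_j(t+1)\le\tilde X_j(t)+(L-s_j)\cdot\ell(t).
\end{align*}
If $\ell_i(t)>0$, then $Q_i(t+1)=B$ and $\theta_i(Q(t+1))=L_i$. By Lemma~\ref{lem:sites}, every site that is leading at time $t+1$ then has $i$-th coordinate $L_i$. Thus $X_j(t+1)\le\tilde X_j(t)$ for all such sites. Applying~\eqref{eq:tail} at time $t+1$,
\begin{align}\label{eq:step2}
V(t+1)\le(1+\beta)\sum_je^{\gamma\tilde X_j(t)}.
\end{align}

\emph{Conclusion.} Together,~\eqref{eq:step1} and~\eqref{eq:step2} give $\E V(T)\le e^{(1+\Gamma)\beta T}\E V(0)$. There is a constant $K_2$ with $|\varphi-B\Delta_j+v|\le K_2B$ for all sites and states. Hence
\begin{align*}
V(0)\le Ne^{\gamma K_2B},\qquad V(T)\ge e^{\gamma(S_T-D(\mathbf e)-K_2B)},
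\end{align*}
and the lemma follows.
\end{proof}

\begin{theorem}[Arbitrary inputs]\label{th:main}
Consider model (E) or (M) with $\gamma>0$, under Assumption~\ref{as:idle}. There are $\alpha,\delta,K,B_0>0$, depending only on the network and $\gamma$, such that for $B\ge B_0$ risk-sensitive backpressure satisfies
\begin{align}\label{eq:main}
\frac1\gamma\log\E\,e^{\gamma(S_T-J_b(\mathbf e))}\le K\big(B+Te^{-\alpha B}\big)
\end{align}
for every horizon $T$, initial state, attacker and $b\le\delta B$. The same holds for every policy that satisfies~\eqref{eq:approx}.
\end{theorem}
\begin{proof}
Let $M$ bound all the $m_i(u)$. Given $Q$, obtain $\theta'$ from $\theta(Q)$ by lowering to $-R_i$ every coordinate with $Q_i<M$. Then
\begin{align}\label{eq:shift}
\|\theta(Q)-\theta'\|_1\le WM/B .
\end{align}
Assumption~\ref{as:idle} at $\theta'$ gives an action with zero slack at $\theta'$ that is feasible at $Q$. The slacks are uniformly continuous, so for large $B$ this action has slack at most $\varepsilon$ at $\theta(Q)$. Backpressure therefore satisfies~\eqref{eq:approx}.

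Take $\delta=\eta/(4W)$ and $B_0\ge8\bar v/\eta$, so that $bW+2\bar v\le\kappa$. Any two prices are within $W$ of each other in $\|\cdot\|_1$. Lemma~\ref{lem:lower}, applied to a maximizing sequence of sites, gives $J_b(\mathbf e)\ge D(\mathbf e)-\kappa$ for every $\mathbf e$. Now apply Lemma~\ref{lem:upper}.
\end{proof}

By Markov's inequality, $S_T-J_b(\mathbf e)$ exceeds the right side of~\eqref{eq:main} by more than $x$ with probability at most $e^{-\gamma x}$.

Suppose instead that the input is random and drawn in advance, with any law. Conditioning on it shows that the cost~\eqref{eq:crit} of backpressure is at most that of any policy with buffers $b$, plus the right side of~\eqref{eq:main}. No ergodicity is needed. Note also that~\eqref{eq:approx} tolerates a fixed error in the scheduling step, which need not shrink as $B$ grows.

\section{Computing the Optimal Cost}\label{sec:cost}
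We now let the input be drawn in advance, in one of two ways.

\emph{I.i.d.\ Inputs.} The entries of the input are i.i.d., with $\E e^{\gamma L\cdot A(0)}<\infty$. Put $H(\theta)=\gamma^{-1}\log\E e^{\gamma h_0(\theta)}$.

\emph{Markov Inputs.} The entry at time $t$ is a function of $\zeta(t)$, where $\zeta$ is a finite irreducible Markov chain with transition matrix $P$. The controller need not observe $\zeta$. Write $h_t(\theta)=h(\theta,\zeta(t))$, and let $e^{\gamma H(\theta)}$ be the Perron root of the matrix $\big(e^{\gamma h(\theta,z)}P(z,z')\big)_{z,z'}$.

In both cases $H$ is continuous. Define
\begin{align}\label{eq:rho}
\rho^*=\max_{\theta\in\PP}H(\theta).
\end{align}
Let $\rho_B$ be the infimum of $\limsup_T(\gamma T)^{-1}\log\E e^{\gamma S_T}$ over causal policies with buffers $B$.

\begin{theorem}[No critical load]\label{th:erg}
Under the hypotheses of Theorem~\ref{th:main}, let the input be i.i.d.\ or Markov as above. There is a constant $K'$ for which the following statements hold.
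\begin{enumerate}
\item Every policy with buffers $b$, even one that knows the input in advance, has cost~\eqref{eq:crit} at least $\rho^*T-bW-K'$. With unlimited buffers that start empty, and a charge $L_i$ for each packet left in queue $i$ at time $T$, the cost is at least $\rho^*T-K'$.
\item For $B\ge B_0$, backpressure has cost at most $\rho^*T+K'(B+Te^{-\alpha B})$. Consequently
\begin{align*}
0\le\rho_B-\rho^*\le K'e^{-\alpha B}.
\end{align*}
\item The maximum in~\eqref{eq:rho} is attained at one of the sites $s_1,\ldots,s_N$, which do not depend on the input law.
\end{enumerate}
The constants $\alpha$ and $B_0$ are those of Theorem~\ref{th:main}. For i.i.d.\ inputs, $K'$ does not depend on the input law either.
\end{theorem}
\begin{proof}
There is $K_0\ge1$ such that, for all $\theta$, $r$ and $k$,
\begin{align}\label{eq:pf}
K_0^{-1}\le\E\Big[e^{\gamma\sum_{t=r}^{r+k-1}(h_t(\theta)-H(\theta))}\Bigm|\mathcal G_r\Big]\le K_0 .
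\end{align}
For i.i.d.\ inputs, $\mathcal G_r$ is the input before time $r$ and $K_0=1$. For Markov inputs, $\mathcal G_r$ is generated by $\zeta(0),\ldots,\zeta(r)$, and $K_0$ is the largest ratio between two entries of the right Perron vector, maximized over $\theta\in\PP$.

For part 1, apply Lemma~\ref{lem:lower} with a constant price that maximizes $H$, and average over the input using~\eqref{eq:pf}. With unlimited buffers, the last sum in~\eqref{eq:low} equals $\theta\cdot Q(T)$. This is at most the terminal charge, so the term $bW$ disappears.

For part 2, let $\rho^\circ=\max_jH(s_j)\le\rho^*$. At most $\binom{T-1}{n}N^{n+1}$ sequences of sites have $n$ changes. Bound the maximum in $e^{\gamma D(\mathbf e)}$ by a sum, and apply~\eqref{eq:pf} to each interval on which the site is constant. This gives
\begin{align*}
\E e^{\gamma D(\mathbf e)}&\le e^{\gamma\rho^\circ T}\sum_n\binom{T-1}{n}(NK_0)^{n+1}e^{-\gamma\kappa n}\\
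&=NK_0\,e^{\gamma\rho^\circ T}\big(1+NK_0e^{-\alpha B}\big)^{T-1}.
\end{align*}
Lemma~\ref{lem:upper} holds conditionally on the input. Combining the two bounds proves part 2 with $\rho^\circ$ in place of $\rho^*$.

Finally, parts 1 and 2 give $\rho^*\le\rho^\circ+K'e^{-\alpha B}$ for all large $B$. This proves part 3.
\end{proof}

In particular, buffers of size $O(\log T)$ bring the \emph{total} cost within $O(\log T)$ of the optimum with unlimited buffers, at every load.

The risk-neutral counterpart of~\eqref{eq:rho} is the dual of a linear program. Here $H$ need not be concave, and it matters that the policy never has to maximize it.

\begin{proposition}
Computing $e^{\gamma\rho^*}$ is NP-hard, already for i.i.d.\ inputs and $\gamma=\log2$.
\end{proposition}
\begin{proof}
Take a graph with edge set $\mathcal E$ and one queue per vertex, with $R_i=0$ and $L_i=1$. In each slot draw an edge and an orientation $(i,j)$ uniformly. One packet arrives at $i$, and queue $j$ may deliver one packet reliably at no cost. Then $h_t(\theta)=\theta_i-\theta_j$, so
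\begin{align*}
e^{\gamma H(\theta)}=\frac1{|\mathcal E|}\sum_{\{i,j\}\in\mathcal E}\cosh\big(\gamma(\theta_i-\theta_j)\big).
\end{align*}
This is convex, and so is maximized at a vertex of $[0,1]^d$. Hence $e^{\gamma\rho^*}=1+k/(4|\mathcal E|)$, where $k$ is the size of a maximum cut. Computing $k$ is NP-hard~\cite{gjs}.
\end{proof}

\section{Role of the Hypotheses}\label{sec:limits}
The constants above come from a compactness argument. The usual quadratic potential gives a weaker rate with explicit constants, and it also covers a continuum of power levels.

\begin{proposition}\label{prop:explicit}
Consider model (E) under Assumption~\ref{as:idle}. Allow the sets $U(\omega)$ to be infinite, provided that the minima in $g_\omega$ and Definition~\ref{def:bp} are attained. Suppose that $m_i$, $|\xi_i|$ and $|\xi_i+A_i|$ never exceed $M$. Then, for all $b$, the left side of~\eqref{eq:main} under backpressure is at most
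\begin{align*}
W(B+b)+T\,WM(b+3M)/B .
\end{align*}
For i.i.d.\ inputs, $0\le\rho_B-\rho^*\le3WM^2/B$.
\end{proposition}
\begin{proof}
Write $\theta(t)=\theta(Q(t))$. Each $\lambda_u$ is $M$-Lipschitz in $\|\cdot\|_1$, so by~\eqref{eq:shift} the chosen action has slack at most $2WM^2/B$. The gradient of $\varphi$ at $Q$ is $\theta(Q)$, and its $i$-th partial derivative is at least $L_i$ beyond $B$. Hence
\begin{align*}
&L\cdot\ell(t)+\varphi(Q(t+1))-\varphi(Q(t))\\
&\qquad\le\theta(t)\cdot(\xi(t)+A(t))+WM^2/(2B).
\end{align*}
It follows that
\begin{align*}
\exp\gamma\Big(S_t+\varphi(Q(t))-\sum_{r<t}h_r(\theta(r))-3WM^2t/B\Big)
\end{align*}
is a supermartingale. The oscillation of $\varphi$ is at most $WB$, and $\|\theta(t)-\theta(t-1)\|_1\le WM/B$. Lemma~\ref{lem:lower} does not use finiteness of the action sets in model (E). Applied to the realized input and prices, it gives the first claim.

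For i.i.d.\ inputs, $\theta(t)$ is fixed before the input of slot $t$ is drawn, and $H(\theta(t))\le\rho^*$. The process therefore remains a supermartingale when each $h_r(\theta(r))$ is replaced by $\rho^*$. This gives the upper bound on $\rho_B$, and Lemma~\ref{lem:lower} gives the lower bound.
\end{proof}

The following four examples each have one queue and $R=0$. In them we write $z=\xi+A$.

\emph{The Exponential Order Is Best Possible.} Let $L=1$, and let the controller either idle or send one packet reliably at no cost. Two packets arrive with probability $q$, and none otherwise. Then $e^{\gamma H(\theta)}=qe^{\gamma\theta}+(1-q)e^{-\gamma\theta}$, so $\rho^*=0$ when $0<q\le1/(1+e^\gamma)$. A run of $B+1$ slots with arrivals forces a loss. By Jensen's inequality, $\rho_B\ge q^{B+1}/(B+1)$.

\emph{Risk Aversion Is Needed.} In the same queue take $q=1/2$, and use the mean cost. Under the policy that sends whenever it can, the loss rate tends to $0$ as $B\to\infty$. Now put $f(x)=x^2/(2(B+2))$, whose slope is at most $1$ on $[0,B+2]$. Then
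\begin{align*}
\ell(t)+f(Q(t+1))-f(Q(t))\ge\frac{2Q(t)z+z^2}{2(B+2)}.
\end{align*}
Under either action, $z$ has nonnegative mean and second moment at least $1$. So every causal policy has a loss rate of at least $1/(2(B+2))$. At this same load, Theorem~\ref{th:erg} gives an exponentially small gap for every $\gamma>0$.

\emph{Finitely Many Actions Are Needed.} Let $\gamma=1$ and $L=\log2$, and let one packet arrive with probability $1/2$ in each slot. The controller idles, or sends one packet with any success probability $p\in[1/2,4/5]$ at the cost
\begin{align*}
C(p)=\log2-\log\big(1+2\sqrt{p(1-p)}\big)\ge0 .
\end{align*}
With $y=e^\theta\in[1,2]$, sending gives
\begin{align*}
\E e^{c+\theta z}=\frac{1+(1-p)y+p/y}{1+2\sqrt{p(1-p)}}\ge1,
\end{align*}
with equality when $p/(1-p)=y^2$. Idling gives $(1+y)/2\ge1$. Thus $H\equiv0$ and $\rho^*=0$.

Let $a=L/(2(B+1))$. As in the previous example, the cost of a slot plus the increase of $aQ^2$ is at least $c+\theta z+az^2$, where $\theta=2aQ(t)\in\PP$. Under every action $z=1$ has probability at least $1/10$, so $\E e^{c+\theta z+az^2}\ge1+a/10$. Hence $\rho_B\ge\log(1+a/10)$, and the rate $1/B$ of Proposition~\ref{prop:explicit} is attained.

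\emph{Irreducibility Is Needed.} Let $L=2$, and let one packet arrive in every slot. The radio is either off, or on and sending exactly two packets at cost $2$. The channel state records the previous choice, and changing it costs $1$. Then $S_T+Q(T)-Q(0)$ equals $T$ plus the number of changes and losses. Any $B+1$ consecutive slots contain a change or a loss, so $\rho_B\ge1+1/(B+1)$. Alternately filling and draining the buffer gives $\rho_B\le1+O(1/B)$.

\section{Conclusion and Future Works}\label{sec:conc}
For finite networks with known link laws and an exogenous or irreducible Markov channel, backpressure with exponential weights solves the risk-averse control problem up to an exponentially small cost per slot. This covers multiple clients and finitely many power levels, and extends to multi-hop routing and adversarial traffic. With a continuum of power levels, the gap can be of order $1/B$.

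We have not identified the best exponent, and our $\alpha$ and $\delta$ may be very small in large networks. The exponential backlogs found for max-weight scheduling in~\cite{az} suggest that polynomial constants will need more structure. It would also be useful to treat unknown link laws, and to classify the rates that occur when the channel chain is reducible.

\end{document}
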